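# Minimax Estimation of Precision-Weighted Treatment Effects: Pearson Noise, the Semicircle Exception, and Unknown Noise Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency-optimal summary of a continuous treatment effect weights by the inverse outcome variance. Existing theory asks for $n^{-1/4}$ rates for both the outcome mean and the variance. We determine how far this can be relaxed in the structure-agnostic minimax framework. The mean and standard deviation have uniform errors $n^{-a}$ and $n^{-b}$, and the other nuisances satisfy the usual product condition. With unrestricted noise of bounded fourth moment, the minimax exponent is $\min\{1/2,\,2b,\,\max(2a,b)\}$. With independent noise of known law $F$, it is $\min\{1/2,\kappa_F\}$, where $\kappa_F$ is determined by the Stein operators of $F$. For $a=b$, the $n^{-1/4}$ requirement is then necessary exactly for two-point laws and for Pearson laws other than the semicircle. Semicircle noise does not even require consistent estimates. If the law is known only to lie near a regular $F$, a class that includes normal, truncated normal and generic laws, the exponent is $\min\{1/2,a+b,\kappa_F\}$. The term $a+b$ disappears when the variance does not depend on the dose. With only a common $L_2$ rate, $n^{-1/4}$ is necessary for every noise law.

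## 1. Introduction

Empirical work on a continuous treatment usually reports a weighted average of marginal effects. Following Crump et al. (2006), Hines, Diaz-Ordaz and Vansteelandt (2023) choose the weights to minimize a variance bound, and find that they involve the inverse conditional variance of the outcome. Yu (2026) supplies a Debiased Machine Learning (DML) estimator of the resulting estimand. Its remainder contains the squared errors of the outcome mean and of the precision weight, so his theorem requires each to be $o_P(n^{-1/4})$. Variance functions are hard to learn, which makes this a demanding requirement.

We ask whether any estimator can do with less. We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), in which first-stage estimates come with error bounds and nothing else is known about the nuisance functions. Jin and Syrgkanis (2025) show in this framework that DML is optimal for a broad class of linear functionals of a regression. The present estimand is nonlinear in the variance. It is also often used in location-scale models with independent noise, such as Yu's simulation design.

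Distributional information is known to help in related problems. In the partially linear model, independent non-Gaussian *treatment* noise permits higher-order robustness, while Gaussian treatment noise does not (Mackey, Syrgkanis and Zadik, 2018; Jin, Mackey and Syrgkanis, 2025). Bonhomme, Jochmans and Weidner (2024, 2026) construct higher-order orthogonal moments in likelihood models, with an explicit formula when the derivatives of the likelihood are linearly independent. Dependence among those derivatives obstructs identification of mixtures (Ho and Nguyen, 2016; Le et al., 2026). These results do not say which dependences matter for the precision weights, what rate they impose, or what happens when the outcome noise law is unknown.

We answer these questions. Let the outcome mean and standard deviation have uniform errors $n^{-a}$ and $n^{-b}$, and maintain the bounds and product condition of Assumption 1. The minimax risk is of order $n^{-\min(1/2,\,r)}$, with $r$ as follows. For comparison, the remainder of Yu's estimator gives $r=2\min(a,b)$.

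| Outcome noise | Exponent $r$ |
|---|---|
| Unrestricted, bounded fourth moment | $\min\{2b,\max(2a,b)\}$ |
| Independent, known law $F$ | $\kappa_F(a,b)$ |
| Independent, unknown law near a regular $F$ | $\min\{a+b,\kappa_F(a,b)\}$ |
| As above, variance free of the dose | $\kappa_F(a,b)$ |

Our first contribution is the exponent $\kappa_F$ and its classification. When $a=b$, the laws for which DML cannot be improved are the two-point laws and the Pearson family, with the single exception of Wigner's semicircle. Our second contribution is an estimator that does not know the noise law, together with a matching lower bound. One consequence is that, in a randomized experiment with covariate-dependent variance and generic independent noise, any positive $a$ and $b$ give the parametric rate.

Section 2 defines the problem and treats unrestricted noise. Sections 3 and 4 treat known and unknown noise laws. Section 5 applies the results to Yu's design, and Section 6 concludes. Proofs are in the Appendix.

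## 2. The Optimal Estimand and Its Minimax Risk

### 2.1 The Statistical Target

We observe $n$ independent copies of $(Y,Z)$, where $Z=(D,X)$ collects a scalar dose and covariates. Let $\mu(Z)$ and $\sigma^2(Z)$ be the conditional mean and variance of $Y$, and put $\omega=\sigma^{-2}$. Define

$$
e(X)=\frac{E[\omega D\mid X]}{E[\omega\mid X]},\qquad \rho(X)=\frac{E[\omega \mu\mid X]}{E[\omega\mid X]},\qquad K=E[\omega(D-e)^2].
$$

The optimal estimand is

$$
\tau=K^{-1}E[\omega(D-e)\mu].
$$

Fix $C\ge4$, $a,b>0$ and $q\in[2,\infty]$. A *first stage* consists of functions $\hat\mu(Z),\hat e(X),\hat\rho(X)$ bounded by $C$, and $\hat\sigma(Z)\in[1/C,C]$. We treat it as fixed, as if trained on a separate sample. Norms are taken under the law of $Z$.

**Assumption 1.**

- (a) $|D|\le C$, $\ \|\mu\|_2\le C$, $\ 1/C\le\sigma\le C$, and $E[\operatorname{Var}(D\mid X)]\ge1/C$.
- (b) $\|\hat\mu-\mu\|_q\le n^{-a}$ and $\|\hat\sigma-\sigma\|_q\le n^{-b}$.
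- (c) $\|\hat e-e\|_2\,\big(\|\hat e-e\|_2+\|\hat\rho-\rho\|_2\big)\le n^{-1/2}$.

We take $q=\infty$ except in Proposition 1. Part (c) is the product condition familiar from the partially linear model (Chernozhukov et al., 2018). When $\sigma=\sigma(X)$, it concerns only $E[D\mid X]$ and $E[Y\mid X]$, and it holds automatically if the former is known.

**Definition 1 (Minimax Risk).** For a model $\mathcal P$,

$$
\mathfrak R_n(\mathcal P)=\sup_{\text{first stage}}\ \inf_{\hat\tau}\ \sup_P\ E_P|\hat\tau-\tau|,
$$

where $P$ ranges over the members of $\mathcal P$ that satisfy Assumption 1.

Thus upper bounds hold for every first stage, and lower bounds exhibit a difficult one. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, which is taken large.

Write $\varepsilon=(Y-\mu)/\sigma$. All noise laws are standardized to mean zero and variance one. We consider three models:

- $\mathcal P_{\rm np}$ requires only $E[\varepsilon^4\mid Z]\le C$.
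- $\mathcal P(\mathcal F)$ requires $\varepsilon$ to be independent of $Z$, with law in $\mathcal F$.
- $\mathcal P_{\rm cov}(\mathcal F)$ additionally requires $\sigma=\sigma(X)$.

### 2.2 Debiased Estimators and the Unrestricted Benchmark

The standardized residual is

$$
R=\frac{Y-\hat\mu}{\hat\sigma}=m+s\varepsilon,\qquad g(Z)=(m,s)=\Big(\frac{\mu-\hat\mu}{\hat\sigma},\frac{\sigma}{\hat\sigma}\Big).
$$

A perfect first stage has $g(Z)=\iota:=(0,1)$. Three functions of $g$ will recur:

$$
t_0=s^{-2},\qquad t_1=ms^{-2},\qquad t_2=s^{-1}.
$$

Let $P_n$ denote the sample average. Given two functions $h_0,h_1$, let $\hat\tau$ be the ratio

$$
\frac{P_n\big[(D-\hat e)\{\hat\sigma^{-2}(\hat\mu-\hat\rho)h_0(R)+\hat\sigma^{-1}h_1(R)\}\big]}{P_n\big[(D-\hat e)^2\hat\sigma^{-2}h_0(R)\big]},\tag{1}
$$

clipped to $[-C^4,C^4]$, with a zero denominator giving zero. Yu's score is the choice $h_0(y)=2-y^2$, $h_1(y)=y$.

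**Lemma 1.** Suppose Assumption 1(a) and (c) hold. If, for $l=0,1$,

$$
E[h_l(R)^2]\lesssim1\quad\text{and}\quad E\big|E[h_l(R)\mid Z]-t_l(g(Z))\big|\le\delta,
$$

then $E|\hat\tau-\tau|\lesssim n^{-1/2}+\delta$.

**Theorem 1 (Unrestricted Noise).** $\mathfrak R_n(\mathcal P_{\rm np})\asymp n^{-\min\{1/2,\ 2b,\ \max(2a,b)\}}$.

Without restrictions on the noise, the $n^{-1/4}$ rate for the variance is indispensable. The same rate for the mean can be dropped only when the variance is estimated at the parametric rate.

## 3. Optimal Rates under a Known Noise Law

### 3.1 Stein Operators and the Minimax Exponent

For a Schwartz function $h$ and $\varepsilon\sim F$, put $u_h(m,s)=E[h(m+s\varepsilon)]$. By Lemma 1, we would like $u_{h_l}$ to agree with $t_l$ near $\iota$. The obstructions are the differential relations shared by all the $u_h$.

**Definition 2 (Stein Operators).** For finitely many real coefficients $c_{ij}$, let $Tw=\sum c_{ij}\,\partial_m^i\partial_s^jw(\iota)$. We call $T$ a *Stein operator* of $F$ if

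$$
Tu_h=\sum c_{ij}E[\varepsilon^jh^{(i+j)}(\varepsilon)]=0\quad\text{for every Schwartz } h.
$$

Its *order* is $\max\{ai+bj:c_{ij}\ne0\}$. It is *active* if $(Tt_0,Tt_1)\neq(0,0)$. Let $\kappa_F(a,b)$ be the least order of an active Stein operator, or $\infty$ if there is none. Put $k(F)=\kappa_F(1,1)$.

For example, Stein's identity for the normal law gives $T=\partial_m^2-\partial_s$. It has order $\max(2a,b)$ and is active because $Tt_0=2$.

**Theorem 2 (Known Noise Law).** For every $F$,

$$
\mathfrak R_n(\mathcal P(\{F\}))\asymp n^{-\min\{1/2,\ \kappa_F(a,b)\}}.
$$

No density or higher moments are required. When $a=b$, the parametric rate is attainable if and only if $a\ge1/(2k(F))$.

### 3.2 Classification of Noise Laws

We call $F$ a *Pearson law* if, for some polynomial $Q$ of degree at most two,

$$
E[\varepsilon h(\varepsilon)]=E[Q(\varepsilon)h'(\varepsilon)]\quad\text{for every Schwartz }h.\tag{2}
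$$

This is the finite-variance part of the integrated Pearson family (Afendras and Papadatos, 2015). It contains the normal, gamma, beta and Student laws. The semicircle law, with density $\sqrt{4-y^2}/(2\pi)$ on $[-2,2]$, is the beta law with $Q=(4-y^2)/3$.

We call $F$ *regular* at $(a,b)$ if it has no nonzero Stein operator, or if some nonzero Stein operator of least order has $Tt_0\ne0$.

**Theorem 3 (Classification).**

(a) Always $k(F)\ge2$. Equality holds if and only if $F$ is a two-point law or a Pearson law other than the semicircle.

(b) The semicircle law has $\kappa_F=\infty$. Under this law, one estimator has risk $O(n^{-1/2})$ even if Assumption 1(b) is replaced by $|\hat\mu-\mu|\le2\sigma-\hat\sigma/2$.

(c) The following laws are regular for all $(a,b)$.

| Standardized law | $\kappa_F(a,b)$ | $k(F)$ |
|---|---|---|
| Normal | $\max(2a,\,b)$ | 2 |
| Normal truncated on one side | $\max(3a,\,2a+b,\,2b)$ | 3 |
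| Normal truncated on both sides | $\max(4a,\,2a+2b,\,3b)$ | 4 |
| Supported on exactly $N\ge2$ points, all nonzero | $N\max(a,b)$ | $N$ |
| Logistic | $\infty$ | $\infty$ |

(d) The laws with no nonzero Stein operator form a dense $G_\delta$ set in the weak topology.

**Remark 1.** The semicircle is exceptional because its Hilbert transform is linear on its support. This yields exactly unbiased estimators of $t_0$ and $t_1$ from a single observation. For every other beta law, including the uniform, the threshold at $a=b$ is $n^{-1/4}$.

### 3.3 The Role of the Norm

The improvements above use a stronger norm than the $L_2$ norm in Yu's Condition A. Some strengthening is necessary.

**Proposition 1.** Let $a=b$, $2\le q<\infty$ and $E|\varepsilon|^q<\infty$. Then

$$
\mathfrak R_n(\mathcal P(\{F\}))\asymp n^{-\min\{1/2,\ aq,\ a\,k(F)\}}.
$$

At $q=2$ the exponent is $\min(1/2,2a)$ for every $F$. A common $L_2$ rate slower than $n^{-1/4}$ therefore cannot suffice, whatever is known about the noise law.

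## 4. Estimation under an Unknown Noise Law

### 4.1 The Estimator

The residuals do not reveal $F$ directly. They reveal a location-scale mixture of $F$, contaminated by the very errors we want to remove. We nevertheless construct the score as though the residual law were the noise law. The resulting distortion has two parts. One multiplies the numerator and denominator of (1) by the same number and cancels. The other is a covariance between the errors in the mean and in the variance.

Fix $\kappa\in(0,1/2]$. Let $I_\kappa=\{(i,j):ai+bj<\kappa\}$ and $\varphi_\theta(y)=e^{-(y-\theta)^2}$. Let $v_l$ be the vector of derivatives $\partial_m^i\partial_s^jt_l(\iota)$, $(i,j)\in I_\kappa$. The procedure is as follows.

1. For $(i,j)\in I_\kappa$ and $\theta\in[0,1]$, compute $\hat\xi_{ij}(\theta)=P_n[R^j\varphi_\theta^{(i+j)}(R)]$. Form the matrix $\hat\Gamma=\int_0^1\hat\xi\hat\xi^\top d\theta$.
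2. For $l=0,1,2$, set $\hat h_l(y)=\int_0^1\varphi_\theta(y)\,\hat\xi(\theta)^\top\hat\Gamma^{+}v_l\,d\theta$, where $\hat\Gamma^+$ is the pseudoinverse.
3. In the model $\mathcal P_{\rm cov}$ only, replace $\hat e$ by $\hat e+\hat\gamma$, where
$$\hat\gamma=\frac{P_n[(D-\hat e)\hat\sigma^{-1}\hat h_2(R)]}{P_n[\hat\sigma^{-1}\hat h_2(R)]},$$
clipped to $[-2C,2C]$.
4. Compute (1) with $h_0=\hat h_0$ and $h_1=\hat h_1+(P_nR)\,\hat h_2$.

The procedure uses no information about the noise law beyond the choice of $\kappa$.

### 4.2 Minimax Optimality

**Theorem 4 (Unknown Noise Law).** Let $F$ be regular at $(a,b)$, and put $\kappa=\min\{1/2,\kappa_F(a,b)\}$. For every sufficiently small weak neighborhood $\mathcal F$ of $F$,

$$
\mathfrak R_n(\mathcal P(\mathcal F))\asymp n^{-\min\{\kappa,\ a+b\}},\qquad \mathfrak R_n(\mathcal P_{\rm cov}(\mathcal F))\asymp n^{-\kappa}.
$$

The procedure of Section 4.1 attains both rates.

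For the generic laws of Theorem 3(d), we have $\kappa=1/2$. Independence alone then restores a product-rate condition, $a+b\ge1/2$, for the general estimand. For the covariate-dependent estimand, every $a,b>0$ suffices.

**Remark 2.** If $F$ is not regular, the upper bounds hold with $\kappa_F$ replaced by the least order of a nonzero Stein operator. We do not claim that they are then sharp. The gain at the semicircle does depend on knowing the law, since each of its neighborhoods contains other beta laws.

## 5. Application: The Truncated Normal Design

Yu's Monte Carlo study uses independent normal errors truncated to $[-3,3]$. Suppose this law is known and $a=b$. By Theorems 2 and 3, the parametric rate is attainable exactly when the uniform errors are $O(n^{-1/8})$. Without the truncation, the threshold would be $n^{-1/4}$.

Now suppose the law is known only approximately, in the sense of Theorem 4. The threshold remains $n^{-1/8}$ under covariate-dependent heteroskedasticity. Under general heteroskedasticity, the necessary and sufficient condition becomes $a+b\ge1/2$. These are statements about rates, and the constants depend on the truncation point.

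## 6. Conclusion

The $n^{-1/4}$ requirement for the precision-weighted effect is essentially necessary with unrestricted noise or with mean-square guarantees alone. With independent noise and uniform guarantees, the exact requirement is set by the Stein operators of the noise law. Near a regular law, not knowing that law adds only the product of the two first-stage errors, and adds nothing when the variance is free of the dose.

We have not optimized asymptotic variances. Our lower bounds use rough nuisance functions, so they do not cover procedures that exploit smoothness or a known learner class, as in Gu et al. (2026).

## References

Afendras, G. and N. Papadatos (2015). Integrated Pearson family and orthogonality of the Rodrigues polynomials. *Applicationes Mathematicae* 42.

Azmoodeh, E., D. Gasbarra and R. Gaunt (2022). Polynomial Stein operators: a noncommutative algebra perspective. arXiv:2212.07321.

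Balakrishnan, S., E. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

Bonhomme, S., K. Jochmans and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Crump, R., V. J. Hotz, G. Imbens and O. Mitnik (2006). Moving the goalposts. NBER Technical Working Paper 330.

Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hall, P. and M. Martin (1988). On bootstrap resampling and iteration. *Biometrika* 75.

Hines, O., K. Diaz-Ordaz and S. Vansteelandt (2023). Optimally weighted average derivative effects. arXiv preprint.

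Ho, N. and X. Nguyen (2016). Singularity structures and impacts on parameter estimation in finite mixtures of distributions. arXiv:1609.02655.

Jin, J., L. Mackey and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and V. Syrgkanis (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Le, D., N. Bariletto, A. Rinaldo and N. Ho (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Mackey, L., V. Syrgkanis and I. Zadik (2018). Orthogonal machine learning: power and limitations. *ICML*.

Robins, J. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Yu, F. (2026). Identification and estimation of optimal continuous treatment effects. arXiv preprint.

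## Appendix: Auxiliary Results and Proofs

### A.1 Auxiliary Results

We regard $g=(m,s)$ as the affine map $y\mapsto m+sy$, so that $gg'=(m+sm',ss')$. For measures on these maps, $G*G'$ is the law of $gg'$, and $G*F$ is the law of $m+s\varepsilon$. We write $Gw=\int w\,dG$. Direct calculation gives

$$
t_0(gg')=t_0(g)t_0(g'),\qquad t_2(gg')=t_2(g)t_2(g'),\qquad t_1(gg')=t_1(g)t_0(g')+t_2(g)t_1(g').\tag{A.1}
$$

Let $U=\{|m|\le\frac12,\ |s-1|\le\frac12\}$ and $B_n(c)=\{|m|\le cn^{-a},\ |s-1|\le cn^{-b}\}$. For $q=\infty$, Assumption 1 gives $g(Z)\in B_n(C)$.

For Schwartz $h$, we have $\partial_m^i\partial_s^ju_h=E[\varepsilon^jh^{(i+j)}(m+s\varepsilon)]$. On $U$, $|\varepsilon|\le2|m+s\varepsilon|+1$. Hence these derivatives are bounded on $U$ by a Schwartz seminorm of $h$, uniformly over all laws of $\varepsilon$.

Let $L=\lceil\kappa/\min(a,b)\rceil$. If the derivatives of $w$ indexed by $I_\kappa$ vanish at $\iota$, Taylor's theorem gives, for each fixed $c$,

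$$
\sup_{B_n(c)}|w|\lesssim\|w\|_{C^L(U)}\,n^{-\kappa}.\tag{A.2}
$$

The lower bounds use the familiar device of many small cells (Robins and Ritov, 1997; Balakrishnan et al., 2023).

**Lemma 2.** Fix $n$ and a first stage. For each $M$, take a law of $Z$ with $2M$ equiprobable cells. Let two priors assign independent triples $(m,s,F')$ to the cells. Within a cell, set $Y=\hat\mu+\hat\sigma(m+s\varepsilon)$ with $\varepsilon\sim F'$ independent of $Z$. Suppose that:

- (i) in each cell, the prior-averaged law of $m+s\varepsilon$ is the same under both priors;
- (ii) as $M\to\infty$, the resulting $P$ belongs to $\mathcal P$ and satisfies Assumption 1 with prior probability tending to one;
- (iii) as $M\to\infty$, $\tau$ converges in prior probability to $\tau_+$ and $\tau_-$, respectively.

Then $\mathfrak R_n(\mathcal P)\ge|\tau_+-\tau_-|/8$.

*Proof.* When the observations fall in distinct cells, the two averaged sample laws agree by (i). Their total variation distance is therefore at most $n^2/(4M)$. Put $\Delta=|\tau_+-\tau_-|$, which we may assume positive. Any estimate is at distance at least $\Delta/2$ from $\tau_+$ or from $\tau_-$. So, under one of the priors, it is that far from the corresponding limit with probability at least $1/2-o(1)$. By (ii) and (iii), its maximal risk is at least $(\Delta/4)(1/2-o(1))$. Let $M\to\infty$. ∎

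We use two designs.

**Design X.** Let $D$ and $X$ be independent and uniform on $[-1,1]$, with $2M$ equal intervals in $x$ as cells. Take $\hat\mu=d\operatorname{sgn}(x)$, $\hat\sigma=1$ and $\hat e=\hat\rho=0$. Then $e=0$, so Assumption 1(c) holds, and

$$
\tau=E[\operatorname{sgn}(X)s^{-2}]/E[s^{-2}].
$$

Let $G_+$ and $G_-$ be laws of triples with the same averaged law of $m+s\varepsilon$. The first prior uses $G_+$ on $x>0$ and $G_-$ on $x<0$, and the second reverses them. The law of large numbers gives $\tau_\pm=\pm(G_+t_0-G_-t_0)/(G_+t_0+G_-t_0)$. Whenever (ii) holds, therefore,

$$
\mathfrak R_n(\mathcal P)\gtrsim|G_+t_0-G_-t_0|.\tag{A.3}
$$

In this design $\sigma=\sigma(X)$ and the dose response is linear.

**Design D.** Let $X$ be irrelevant. Cut $[-1,1]$ into $2M$ equal intervals, and let $D$ be uniform on the union of their middle halves, which are the cells. Interpolate $\mu$ linearly across the gaps, so that the dose response is absolutely continuous, as Yu's identification result requires. Take $\hat\mu=\hat\rho=0$, let $\hat\sigma$ depend only on $\operatorname{sgn}(d)$, and put $\hat e=E[\hat\sigma^{-2}D]/E[\hat\sigma^{-2}]$. This number does not depend on $M$.

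Suppose that $(m,s)\in U$, that the prior mean of $t_0$ is the same number $p$ in every cell, and that the prior mean $\bar t_1(d)$ of $t_1$ depends only on $\operatorname{sgn}(d)$. The law of large numbers gives $e\to\hat e$, while $\rho$ stays bounded. So Assumption 1(c) holds with probability tending to one, and

$$
\tau\ \to\ \frac{E[(D-\hat e)\,\hat\sigma^{-1}\,\bar t_1(D)]}{p\,E[(D-\hat e)^2\hat\sigma^{-2}]},\tag{A.4}
$$

where $D$ is uniform on $[-1,1]$ in the limit.

**The parametric lower bound.** Take the first stage of Design X, with $\mu=\hat\mu$, $\sigma=1$ and a fixed admissible noise law. Give $X$ the density $(1\pm\lambda\operatorname{sgn}x)/2$, where $\lambda=n^{-1/2}/4$. Then $\tau=\pm\lambda$, and the Kullback–Leibler divergence between the samples is at most $3n\lambda^2=3/16$. Le Cam's two-point bound gives $\mathfrak R_n\gtrsim n^{-1/2}$ in each of our models. We use this below without further mention.

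**Lemma 3.** Let $I$ be a finite index set, and put $\xi^F_{ij}(\theta)=E[\varepsilon^j\varphi_\theta^{(i+j)}(\varepsilon)]$ for $(i,j)\in I$. The Gram matrix $\Gamma_F$ of these functions in $L_2[0,1]$ is weakly continuous in $F$. It is nonsingular if and only if $F$ has no nonzero Stein operator with indices in $I$.

*Proof.* The integrands are continuous and uniformly bounded, which gives continuity. The coefficients of a Stein operator form a null vector.

Conversely, a null vector $(c_{ij})$ defines a tempered distribution $\Lambda(h)=\sum c_{ij}E[\varepsilon^jh^{(i+j)}(\varepsilon)]$. The entire function $\theta\mapsto\Lambda(\varphi_\theta)$ vanishes on $[0,1]$, hence everywhere. Thus the convolution of $\Lambda$ with a Gaussian is zero. Taking Fourier transforms gives $\Lambda=0$. ∎

### A.2 Proofs

**Proof of Lemma 1.** Assumption 1(a) gives $K\ge C^{-3}$, and Cauchy–Schwarz gives $|\tau|\le C^4$. Let $\hat A$ and $\hat B$ be the numerator and denominator in (1). Both have variance $O(1/n)$.

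Note that $\hat\sigma^{-2}t_0=\omega$ and $\hat\sigma^{-1}t_1=\omega(\mu-\hat\mu)$. Also $E[\omega(D-e)\mid X]=E[\omega(\mu-\rho)\mid X]=0$. Therefore

$$
\begin{aligned}
E\hat A&=\tau K+E[\omega(\hat e-e)(\hat\rho-\rho)]+O(\delta),\\
E\hat B&=K+E[\omega(\hat e-e)^2]+O(\delta).
\end{aligned}\tag{A.5}
$$

The middle terms are $O(n^{-1/2})$ by Assumption 1(c). Finally,

$$
|\hat\tau-\tau|\lesssim|\hat A-\tau K|+|\hat B-K|.\tag{A.6}
$$

This follows by algebra when $|\hat B-K|\le K/2$, and by the clipping otherwise. ∎

**Proof of Theorem 1.** *Upper bound.* For $h_0=2-y^2$ and $h_1=y$, the conditional means are $2-m^2-s^2$ and $m$. Lemma 1 applies with $\delta\lesssim n^{-2\min(a,b)}$. For $h_0=1$ and $h_1=y$, it applies with $\delta\lesssim n^{-b}$. The better exponent is $\max\{2\min(a,b),b\}=\min\{2b,\max(2a,b)\}$.

*Lower bound.* Let $\zeta,\varepsilon$ be independent random signs, and let $\alpha,\beta\geq0$. Under $G_+$, take $(m,s)=(\alpha\zeta,1+\beta\zeta)$ and the noise law of $\varepsilon$. Under $G_-$, take $(m,s)=(0,s_0)$ with $s_0^2=1+\alpha^2+\beta^2$, and the noise law of $\{\alpha\zeta+(1+\beta\zeta)\varepsilon\}/s_0$.

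The averaged laws agree. Jensen's inequality gives $G_+t_0\ge1$, while $G_-t_0=s_0^{-2}$. Both choices

$$
(\alpha,\beta)=(0,\,n^{-b})\qquad\text{and}\qquad(\alpha,\beta)=(n^{-\max(2a,b)/2},\,0)
$$

satisfy Assumption 1 and the moment bound. Apply (A.3). ∎

**Proof of Theorem 2.** *Upper bound.* Put $\kappa=\min\{1/2,\kappa_F\}$. As $h$ ranges over Schwartz functions, the derivatives of $u_h$ at $\iota$ indexed by $I_\kappa$ fill a subspace of $\mathbb R^{I_\kappa}$. Its orthogonal complement consists of the Stein operators with indices in $I_\kappa$.

These operators have order below $\kappa_F$, so they annihilate $t_0$ and $t_1$. Hence $v_0$ and $v_1$ belong to the subspace. Choose $h_0,h_1$ that produce them. By (A.2), Lemma 1 applies with $\delta\lesssim n^{-\kappa}$.

*Lower bound.* Let $T$ be active of order $\kappa_F<\infty$. As in Le et al. (2026), we apply an adjoint operator to a bump function. Here we shrink the bump and track its effect on the estimand.

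Rescale a fixed smooth, compactly supported probability density to obtain a density $\psi$ supported in $B_n(1)$. Define a signed measure by

$$
\nu w=\int\psi(g)\,T[w(g\,\cdot)]\,dm\,ds=\int\psi\sum c_{ij}\,s^{i+j}\,\partial_m^i\partial_s^jw\ dm\,ds.
$$

Its density is $\sum(-1)^{i+j}c_{ij}\,\partial_m^i\partial_s^j(s^{i+j}\psi)$, so its total variation satisfies $\|\nu\|\lesssim n^{\kappa_F}$.

Since $u_h(gg')=u_{h\circ g}(g')$, we have $\nu u_h=0$ for all Schwartz $h$. Thus $\nu*F=0$, and in particular $\nu$ has total mass zero. By (A.1),

$$
\nu t_0=(\psi t_0)\,Tt_0,\qquad \nu t_1=(\psi t_1)\,Tt_0+(\psi t_2)\,Tt_1,
$$

where $\psi t_l=\int\psi t_l$. Both $\psi t_0$ and $\psi t_2$ tend to one, so $\nu\ne0$.

Let $G_\pm=2\nu^\pm/\|\nu\|$ be the normalized positive and negative parts. They are probability measures on $B_n(1)$ with $G_+*F=G_-*F$. Use the noise law $F$ in every cell.

If $Tt_0\ne0$, then $|G_+t_0-G_-t_0|\gtrsim n^{-\kappa_F}$, and (A.3) gives the bound.

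If $Tt_0=0$, then $G_+t_0=G_-t_0=:p$ and $|G_+t_1-G_-t_1|\gtrsim n^{-\kappa_F}$. Use Design D with $\hat\sigma=1$. Put $G_+$ on $d>0$ and $G_-$ on $d<0$ under one prior, and reverse them under the other. By (A.4), $\tau_\pm=\pm3(G_+t_1-G_-t_1)/(4p)$. Apply Lemma 2. ∎

**Proof of Theorem 3.** *Part (b).* Let $\mathcal H w(y)=\mathrm{p.v.}\int w(x)/(y-x)\,dx$. We use two classical facts: $\mathcal H$ is antisymmetric on $L_2(\mathbb R)$, and the semicircle density $f$ satisfies $\mathcal Hf(y)=y/2$ on $(-2,2)$.

Let $\psi$ be a smooth even probability density with compact support in $(-\frac12,\frac12)$. Put $h_1=2\mathcal H\psi$ and $h_0=h_1'$. These functions are smooth and bounded. If $|m|\le2s-\frac12$, then

$$
E[h_1(m+s\varepsilon)]=-2\int\psi(x)\,\frac{x-m}{2s^2}\,dx=\frac m{s^2}.
$$

Differentiating in $m$ gives $E[h_0(m+s\varepsilon)]=s^{-2}$ on the same set. So Lemma 1 applies with $\delta=0$ under the stated condition.

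Cutting off $h_0,h_1$ outside $[-4,4]$ gives Schwartz functions with $u_{h_l}=t_l$ near $\iota$. Hence no Stein operator is active.

*Part (a).* Take $a=b=1$. A Stein operator of order at most two satisfies

$$
E\big[c_{00}h+(c_{10}+c_{01}\varepsilon)h'+Q(\varepsilon)h''\big]=0,\qquad Q(y)=c_{20}+c_{11}y+c_{02}y^2.
$$

By smooth cutoffs and finite variance, this extends to smooth $h$ with $|h^{(r)}(y)|\lesssim(1+|y|)^{2-r}$ for $r\le2$. Taking $h=1,y,y^2$ gives $c_{00}=c_{10}=0$ and $c_{01}=-(c_{20}+c_{02})$. If $Q=0$, then $T=0$. This proves $k(F)\ge2$.

Suppose $Q\ne0$ and $c_{01}=0$. Since $h''$ can be any Schwartz function, $F$ is carried by the zeros of $Q$. It is then a two-point law, $c_{02}\ne0$, and $Tt_0=6c_{02}\ne0$. Conversely, every two-point law has such an operator.

Suppose $c_{01}\ne0$, and normalize $c_{01}=-1$. Since $h'$ can be any Schwartz function, the identity is equivalent to (2). Moreover,

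$$
Tt_0=2+6c_{02},\qquad Tt_1=-2c_{11},\qquad c_{20}+c_{02}=1.
$$

So $T$ is active unless $Q=(4-y^2)/3$.

In that remaining case, Fubini's theorem turns (2) into $Q(y)\,dF(y)=E[\varepsilon 1\{\varepsilon>y\}]\,dy$. The right side is nonnegative, so $F$ is supported in $[-2,2]$. Taking $h=y^r$ in (2) gives $E\varepsilon^{r+1}=4r\,E\varepsilon^{r-1}/(r+3)$. These are the moments of the semicircle law, which has $k(F)=\infty$ by part (b).

*Part (c).* The factorization and pole arguments below follow ideas of Azmoodeh, Gasbarra and Gaunt (2022), who describe the Gaussian Stein operators and relate existence of operators to the characteristic function.

Identify $T$ with the differential operator $\mathcal L=\sum c_{ij}y^j\partial^{i+j}$. Such operators form the algebra

$$
\mathcal A=\Big\{\sum_rp_r(y)\partial^r:\ \deg p_r\le r\Big\},
$$

which is generated by $\partial$ and $y\partial$. We need two of its properties.

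First, the product of the monomials indexed by $(i,j)$ and $(i',j')$ is the monomial $(i+i',j+j')$ plus monomials $(i+i',j+j'-l)$ with $l\ge1$. Hence orders add under multiplication.

Second, $(y\partial)\partial^r=\partial^r(y\partial-r)$. So for each $W\in\mathcal A$ there is $W'\in\mathcal A$ with $W\partial^r=\partial^rW'$.

For the normal and finitely supported laws, it thus suffices to find a Stein operator $\mathcal L_0$ that does not annihilate $t_0$, and to show that every Stein operator has the form $\mathcal L_0W'$.

*Normal laws.* Let the density $f$ be proportional to $\exp\{-(y-y_0)^2/(2v)\}$ on an interval with $z\in\{0,1,2\}$ finite endpoints. Let $\Pi$ be the monic polynomial of degree $z$ vanishing at these endpoints. Since the mean is an interior point, $\Pi(0)\ne0$.

Put $\mathcal Dp=(y-y_0)p/v-p'$. This map raises the degree of a nonzero polynomial by exactly one. Given $\mathcal L=\sum p_r\partial^r$, define $Q_r=p_r+\mathcal DQ_{r+1}$ downward, with $Q_r=0$ for large $r$. Then

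$$
f\,\mathcal Lh=Q_0hf+\sum_{r\ge1}\big(Q_rh^{(r-1)}f\big)'.
$$

So $\mathcal L$ is a Stein operator exactly when $Q_0=0$ and $\Pi$ divides every $Q_r$.

In that case, induction from $\mathcal DQ_{r+1}=Q_r-p_r$ gives $\deg Q_r\le r-2$. Write $Q_r=\Pi w_r$, so that $W=\sum w_r\partial^{r-2-z}$ belongs to $\mathcal A$. Then

$$
\mathcal Lh=-\mathcal D\big(\Pi\,W\partial^{z+1}h\big)=\mathcal L_0W'h,\qquad \mathcal L_0=\Pi\,\partial^{z+2}-(\mathcal D\Pi)\,\partial^{z+1}.
$$

The operator $\mathcal L_0$ is itself a Stein operator, of order $\max\{(z+2)a,\ 2a+zb,\ (z+1)b\}$. Its only term with $i=0$ is $-v^{-1}\partial_s^{z+1}$, so it does not annihilate $t_0$.

*Finite support.* Let $\Pi$ be the monic polynomial whose roots are the $N$ atoms. The derivatives of $h$ at the atoms can be prescribed freely. So $\mathcal L$ is a Stein operator exactly when $\Pi$ divides every $p_r$. Then $\mathcal L=\Pi W\partial^N=\Pi\partial^NW'$ with $W,W'\in\mathcal A$.

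The operator $\mathcal L_0=\Pi\partial^N$ has order $N\max(a,b)$, because $\Pi(0)\neq0$. Its only term with $i=0$ is $\partial_s^N$, so it does not annihilate $t_0$.

*Logistic law.* All moments are finite, so a Stein identity extends to $h(y)=e^{\mathrm ixy}$. For the characteristic function $\phi$, it reads

$$
\sum c_{ij}(\mathrm ix)^ix^j\phi^{(j)}(x)=0.
$$

Here $\phi(x)=cx/\sinh(cx)$ with $c=\sqrt3$, which is meromorphic with infinitely many poles. If $T\ne0$, choose a pole at which the polynomial multiplying the highest derivative does not vanish. That term has a pole of strictly higher order than all the others, a contradiction.

*Part (d).* By Lemma 3, the set in question is a countable intersection of open sets. Finitely supported standardized laws are weakly dense. Mixing one with any positive amount of the standardized logistic law gives a meromorphic characteristic function with infinitely many poles. The preceding argument shows that the mixture has no nonzero Stein operator. ∎

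**Proof of Proposition 1.** *Upper bound.* Let $k'=\min\{k(F),\lceil q\rceil\}$ and $p=\min\{k(F),q\}$. As in Theorem 2, choose $h_0,h_1$ so that $u_{h_l}$ matches all derivatives of $t_l$ at $\iota$ of total order below $k'$. Then

$$
|u_{h_l}(g)-t_l(g)|\lesssim|g-\iota|^p\qquad(m\in\mathbb R,\ C^{-2}\le s\le C^2).
$$

On $U$ this is Taylor's theorem. Off $U$ it holds because $u_{h_l}$ is bounded and $t_l$ grows at most linearly. Lemma 1 applies with $\delta\lesssim n^{-ap}$.

*Lower bound.* Theorem 2 supplies the term $n^{-ak(F)}$. For the term $n^{-aq}$, we exchange signal and noise.

Let $\varepsilon'\sim F$ and $\lambda=n^{-aq}/(2^{q+1}E|\varepsilon|^q)$. Both $G_+$ and $G_-$ put mass $1-\lambda$ at $\iota$. With the remaining probability, $G_+$ draws $(2\varepsilon',1)$ and $G_-$ draws $(\varepsilon',2)$.

The laws of $2\varepsilon'+\varepsilon$ and $\varepsilon'+2\varepsilon$ agree, so $G_+*F=G_-*F$. The prior means of $|m|^q$ and $|s-1|^q$ are at most $n^{-aq}/2$. By the law of large numbers, Assumption 1 holds in Design X with probability tending to one. Since $G_+t_0-G_-t_0=3\lambda/4$, (A.3) finishes the proof. ∎

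**Proof of Theorem 4.** Steps 1 to 4 prove the upper bounds, and Step 5 proves the lower bounds.

*Step 1: the estimated functions.* By regularity, $F$ has no nonzero Stein operator with indices in $I_\kappa$. This is the only use of regularity in the upper bound, which justifies Remark 2. By Lemma 3, the smallest eigenvalue of $\Gamma_{F'}$ is bounded away from zero for $F'$ in a neighborhood $\mathcal F$ of $F$. Fix a distribution in the model with noise law $F'\in\mathcal F$.

Define $\bar\xi,\bar\Gamma,\bar h_l$ as in Section 4.1, with $E$ in place of $P_n$. Apply the derivative bound of Section A.1 to the functions $y^j\varphi_\theta^{(i+j)}(y)$. It shows that $\bar\xi-\xi^{F'}$ is uniformly $O(n^{-\min(a,b)})$. Hence $\bar\Gamma^{-1}$ is bounded, and each Schwartz seminorm of $\bar h_l$ is uniformly bounded.

Put $\bar m=E[m(Z)]=E[R]$ and

$$
\Delta=\max_{I_\kappa}\|\hat\xi_{ij}-\bar\xi_{ij}\|_{L_2[0,1]}+|P_nR-\bar m|.
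$$

Then $E\Delta^2\lesssim1/n$. When $\Delta$ is below a small constant, $\|\hat h_l-\bar h_l\|_\infty\lesssim\Delta$. The complementary event has probability $O(1/n)$, and the estimators are clipped. We may therefore replace $\hat h_l$ by $\bar h_l$ and $P_nR$ by $\bar m$ in all sample averages, at a cost of $O(n^{-1/2})$ in expected error.

*Step 2: passing from the residual law to the noise law.* Let $u_l(g)=E[\bar h_l(m+s\varepsilon)]$ with $\varepsilon\sim F'$. Define the averaging operator $(Sw)(g)=E[w(g\,g(Z))]$.

By independence, $(Su_l)(g)=E[\bar h_l(m+sR)]$ for fixed $g=(m,s)$. By the construction of $\bar h_l$, the derivatives of this function indexed by $I_\kappa$ equal $v_l$ at $\iota$. Thus (A.2) gives

$$
Su_l-t_l=O(n^{-\kappa})\quad\text{on }B_n(c),\text{ for each fixed }c.\tag{A.7}
$$

Put $p_l=E[t_l(g(Z))]$. By (A.1),

$$
St_0=p_0t_0,\qquad St_2=p_2t_2,\qquad St_1=p_0t_1+p_1t_2.
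$$

Since $p_0,p_2\to1$ and $p_1\to0$, the operator $S$ has a bounded inverse on the span of $t_0,t_1,t_2$. Let $w=u_l-S^{-1}t_l$, whose $C^L(U)$ norm is uniformly bounded. We use the identity behind iterated bias correction (Hall and Martin, 1988):

$$
w=\sum_{r=0}^{L-1}(\mathrm{Id}-S)^rSw+(\mathrm{Id}-S)^Lw.\tag{A.8}
$$

Products of at most $L$ elements of $B_n(C)$ lie in $B_n(c)$ for a fixed $c$. By (A.7), the sum in (A.8) is therefore $O(n^{-\kappa})$ on $B_n(C)$.

For the last term, let $U_r=\{|m|,|s-1|\le(r+1)/(2L+2)\}$, so that $U_L=U$. For any smooth $W$ and $g'=(m',s')\in B_n(C)$,

$$
W(gg')-W(g)=\int_0^1s\,\big[m'\partial_mW+(s'-1)\partial_sW\big]\big(m+\lambda sm',\ s+\lambda s(s'-1)\big)\,d\lambda.
$$

Differentiating in $g$ and averaging over $g'$ gives, for $r<L$,

$$
\|(\mathrm{Id}-S)W\|_{C^r(U_r)}\lesssim n^{-\min(a,b)}\|W\|_{C^{r+1}(U_{r+1})}.
$$

After $L$ iterations, the last term in (A.8) is $O(n^{-\kappa})$ on $U_0$, which contains $B_n(C)$. Hence $u_l=S^{-1}t_l+O(n^{-\kappa})$ on $B_n(C)$. Explicitly, with errors $O(n^{-\kappa})$,

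$$
p_0u_0\approx t_0,\qquad p_2u_2\approx t_2,\qquad p_0(u_1+\bar mu_2)\approx t_1-\chi t_2,\tag{A.9}
$$

where

$$
\chi=\frac{p_1-\bar mp_0}{p_2}=\frac{\operatorname{Cov}(m,s^{-2})}{p_2}=O(n^{-a-b}).
$$

*Step 3: the general estimand.* Multiplying the numerator and denominator of (1) by $p_0$ leaves the estimator unchanged. We have $E[\bar h_l(R)\mid Z]=u_l(g(Z))$ and $\hat\sigma^{-1}t_2=1/\sigma$. By (A.9), equation (A.5) holds with $\delta\lesssim n^{-\kappa}$ and one extra term in the numerator, namely $-\chi E[(D-\hat e)/\sigma]$. Then (A.6) gives

$$
E|\hat\tau-\tau|\lesssim n^{-\kappa}+n^{-a-b}\,\big|E[(D-\hat e)/\sigma]\big|.\tag{A.10}
$$

This proves the first upper bound.

*Step 4: the covariate-dependent estimand.* Let $\gamma=E[(D-\hat e)/\sigma]/E[1/\sigma]$, so that $|\gamma|\le2C$. The middle relation in (A.9), with the ratio argument of (A.6), gives $E|\hat\gamma-\gamma|\lesssim n^{-\kappa}$. The numerator and denominator of (1) are Lipschitz in this shift, so we may replace $\hat\gamma$ by $\gamma$.

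When $\sigma=\sigma(X)$, we have $e=E[D\mid X]$, and therefore $|\gamma|\le C^2\|\hat e-e\|_2$. Thus $\hat e+\gamma$ satisfies Assumption 1(c) up to a constant factor. It also makes the last term of (A.10) vanish. This proves the second upper bound.

*Step 5: lower bounds.* If $\kappa_F<\infty$, regularity supplies an operator of order $\kappa_F$ with $Tt_0\ne0$. The proof of Theorem 2 then uses Design X, which lies in $\mathcal P_{\rm cov}(\{F\})$. This gives the lower bound $n^{-\kappa}$ in both models.

It remains to prove the bound $n^{-a-b}$ in $\mathcal P(\mathcal F)$. We construct two priors with opposite correlations between $m$ and $s$, and absorb their difference into the noise law.

Let $\alpha=n^{-a}/4$ and $\beta=n^{-b}/2$, and let $\zeta$ be a random sign. Let $H_\pm$ be the law of $(\pm\alpha\zeta,\,1+\beta\zeta)$, and let $\delta_\iota$ be the point mass at $\iota$. Put

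$$
H=\tfrac12(H_++H_-),\qquad G_\pm=\tfrac45\delta_\iota+\tfrac15H_\pm,\qquad J=\sum_{r\ge0}2^{-r-1}H^{*r}.
$$

Since $H*J=2J-\delta_\iota$ and $H_\pm\le2H$, we have $H_\pm*J\le4J$. Hence

$$
J_\pm=\tfrac54\sum_{r\ge0}\big(\tfrac14H_\pm\big)^{*2r}*\big(J-\tfrac14H_\pm*J\big)
$$

are nonnegative measures. Summing the geometric series gives $G_\pm*J_\pm=J$. It follows that $J_\pm$ are probability measures and that $J_\pm\le\frac54J$. As $n\to\infty$, $J$ converges weakly to $\delta_\iota$, and therefore so do $J_\pm$.

Each of $H$ and $G_\pm$ has $Em=0$ and $Es=1$. Convolution with any of them preserves the mean of a law, and sends the variance $v$ of a centered law to $Em^2+vEs^2$. Thus $H^{*r}*F$ is centered, with variance between $1$ and $(1+\alpha^2+\beta^2)^r$. So $J*F$ is centered, with finite variance tending to one.

The laws $J_\pm*F$ have finite variance by domination. From $G_\pm*(J_\pm*F)=J*F$, both are centered and have the same variance $v_n$, and $v_n\to1$. Let $F_\pm$ be these laws rescaled by $v_n^{-1/2}$. They are standardized and converge weakly to $F$, so they belong to $\mathcal F$ for large $n$.

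Use Design D with $\hat\sigma=1$ for $d<0$ and $\hat\sigma=2$ for $d>0$. Then $\hat e=-3/10$ and $E[(D-\hat e)/\hat\sigma]=1/10$. Under prior $\pm$, every cell draws $(m,s)\sim G_\pm$ and uses the triple $(m/\sqrt{v_n},\,s,\,F_\pm)$.

The noise law is common to all cells, and Assumption 1(b) holds. Under both priors, the averaged residual law is $J*F$ rescaled by $v_n^{-1/2}$. The prior means of $t_0$ agree, while

$$
\bar t_1=\mp\frac{2\alpha\beta}{5\sqrt{v_n}\,(1-\beta^2)^2}.
$$

By (A.4), $|\tau_+-\tau_-|\asymp\alpha\beta\asymp n^{-a-b}$. Lemma 2 completes the proof. ∎
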